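# Bounding Feature Relevance by Minimum Cuts: A Sharp Stability Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how close a nearly irrelevant feature is to being exactly irrelevant. Consider any distribution over $n$ discrete features and a target, and suppose that the dependence between one feature and the target is at most $\rho$ in every context. We prove that the variables then split into two groups, one holding the feature and the other the target, whose joint distribution is within $C\rho^{1/n}$ of a product. The constant $C$ is polynomial in the number of states per variable and does not depend on $n$. The bound needs neither positivity nor faithfulness, and it is optimal up to $C$ for every $n$. It yields the optimal exponent $1/(2n)$ for Shapley and impurity importances of binary features. Its special case $\rho=0$ gives the transitivity of relevance in all binary distributions, as conjectured by Geiger and Heckerman.

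## 1 Introduction

Deciding which features bear on a target is a basic task in machine learning; see, e.g., (Kohavi and John 1997; Nilsson et al. 2007). A feature $X$ is called *irrelevant* to a target $Y$ if the two are independent given every subset of the other features. Several importance scores vanish on exactly these features. Examples are the impurity importance of totally randomized trees (Louppe et al. 2013), the Shapley value of mutual information (Covert, Lundberg, and Lee 2020; Sutera et al. 2021), and the marginal contribution importance (Catav et al. 2021).

Irrelevance has one obvious explanation: the variables form two independent groups, with $X$ in one and $Y$ in the other. Geiger and Heckerman (1990; 1993; 1998) showed that this is the only explanation in strictly positive binary distributions and regular Gaussian distributions. They conjectured that positivity and regularity can be dropped. Their argument applies to exact independencies, whereas data can only show that a dependence is small. Implications between exact independencies need not survive with comparable errors (Kenig and Suciu 2022). We therefore ask: if $X$ is *nearly* irrelevant to $Y$, how nearly must the variables split? To our knowledge, no explicit bound was known, even for strictly positive binary distributions.

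Two examples show what an answer must accommodate. Suppose first that a random bit $X$ reaches $Y$ through $n$ noisy links, each with correlation $\theta$. Every split between $X$ and $Y$ breaks a link of strength $\theta$, yet their correlation is only $\theta^n$. Suppose next that $Y$ is the parity of $n\ge2$ random bits. All pairs are now independent, and dependence appears only in contexts of exponentially small probability. A general distribution can combine these effects, with each link of a chain visible only in its own rare context and with contexts that conflict.

We show that no such combination is much worse than the plain chain. If every split between $X$ and $Y$ carries dependence at least $\varepsilon$, then some context exhibits dependence at least $(\varepsilon/C)^n$. The proof attaches a metric to an arbitrary discrete distribution by reweighting it at random. It then cuts this metric at a place where few variables are nearby.

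Section 2 reviews the required background. Section 3 states the main theorem, its optimality, and its consequences. Section 4 constructs the metric, and Section 5 uses it to find the split. Section 6 concludes. All proofs appear in the Appendix.

## 2 Technical Preliminaries

We fix a distribution $\Pr$ over a set $\mathbf V$ of $n+1\ge2$ variables, which includes $X$ and $Y$. Each variable has states $1,\dots,q$, where $q\ge2$, and any probability may be zero. A variable is *binary* if it only takes the states 1 and 2. We write sets of variables in bold and states in lowercase. Logarithms are natural.

### 2.1 Dependence between Sets of Variables

**Definition 1.** The *dependence* between disjoint sets $\mathbf A$ and $\mathbf B$ given a third disjoint set $\mathbf C$ is
$$D(\mathbf A,\mathbf B\mid\mathbf C)=\sum_{\mathbf c}\Pr(\mathbf c)\sum_{\mathbf a,\mathbf b}\big|\Pr(\mathbf a,\mathbf b\mid\mathbf c)-\Pr(\mathbf a\mid\mathbf c)\Pr(\mathbf b\mid\mathbf c)\big|.$$

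We omit $\mathbf C$ when it is empty. The dependence is symmetric in $\mathbf A,\mathbf B$ and equals $\mathbb E\,\|\Pr(\mathbf A\mid\mathbf B,\mathbf C)-\Pr(\mathbf A\mid\mathbf C)\|_1$. The triangle inequality therefore gives the chain rule
$$D(\mathbf A,\mathbf B\cup\mathbf B'\mid\mathbf C)\le D(\mathbf A,\mathbf B\mid\mathbf C)+D(\mathbf A,\mathbf B'\mid\mathbf B\cup\mathbf C).\tag{1}$$

### 2.2 Relevance and Coupling

We next give numerical versions of the two notions compared by Geiger and Heckerman.

**Definition 2.** A *context* $R$ is an event that restricts each variable other than $X,Y$ to an interval of states. The *relevance* of $X$ to $Y$ is
$$\rho(X,Y)=\max_{R,x,y}\big|\Pr(R)\Pr(x,y,R)-\Pr(x,R)\Pr(y,R)\big|.$$

That is, we take the largest conditional covariance between a state of $X$ and a state of $Y$, discounted by $\Pr(R)^2$. A context of positive probability either fixes a binary variable or leaves it free. Hence, when the other variables are binary, $\rho(X,Y)=0$ iff $X$ is irrelevant to $Y$.

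**Definition 3.** A *cut* is a partition $(\mathbf A,\mathbf B)$ of $\mathbf V$ with $X\in\mathbf A$ and $Y\in\mathbf B$. The *coupling* $\varepsilon(X,Y)$ is the minimum of $D(\mathbf A,\mathbf B)$ over all cuts.

For non-binary variables, contexts must do more than fix single states. If $X,Y$ are independent coins and a third variable records both, then $X$ is irrelevant to $Y$ although their coupling is positive (Geiger and Heckerman 1993).

### 2.3 Importance Scores

Let $I$ denote mutual information, and let $\mathbf C$ range over the subsets of $\mathbf V\setminus\{X,Y\}$. Define
$$\mathrm{Imp}(X)=\sum_{\mathbf C}\frac{I(X;Y\mid\mathbf C)}{n\binom{n-1}{|\mathbf C|}},\qquad \mathrm{MCI}(X)=\max_{\mathbf C}I(X;Y\mid\mathbf C).$$
The first score is both the Shapley value of mutual information and the population impurity importance of totally randomized trees (Louppe et al. 2013; Sutera et al. 2021). The second is the score of Catav et al. (2021) for mutual information. The weights in the first sum to one, so $\mathrm{Imp}(X)\le\mathrm{MCI}(X)$.

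## 3 Bounding Coupling by Relevance

Our main result compares the best context with the weakest cut.

**Theorem 4.** There is an absolute constant $c$ such that, for all $n$, $q$ and $\Pr$,
$$\tfrac12\,\rho(X,Y)\;\le\;\varepsilon(X,Y)\;\le\;q^{c}\,\rho(X,Y)^{1/n}.$$

The content lies in the second inequality. Its constant does not grow with $n$, although there are exponentially many contexts and cuts. The next result shows that the form of the bound cannot be improved.

**Proposition 5.**

(a) For every $n\ge1$ and $0<\theta<1$, some strictly positive binary distribution has $\varepsilon(X,Y)\ge\theta$, $\rho(X,Y)=\theta^n/4$ and $\mathrm{MCI}(X)\le\theta^{2n}$.

(b) For $n=1$ and every $q$, some distribution has $\varepsilon(X,Y)\ge q\,\rho(X,Y)$.

Thus, for fixed $q$, the largest coupling compatible with relevance at most $r<1/4$ is $\Theta(r^{1/n})$, uniformly in $n$ and $r$. A polynomial factor in $q$ is also necessary. The parity example has $\varepsilon(X,Y)=1$ and $\rho(X,Y)=4^{-n}$, so it too meets the bound up to a constant.

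The theorem also says how far a distribution must move to make a feature irrelevant.

**Corollary 6.** Let $\Delta$ be the $\ell_1$ distance from $\Pr$ to the set of distributions in which the relevance of $X$ to $Y$ is zero. Then
$$\varepsilon(X,Y)/3\le\Delta\le\varepsilon(X,Y)\le q^c\rho(X,Y)^{1/n}.$$
In every binary distribution, $X$ is irrelevant to $Y$ iff some cut has independent sides, and relevance is transitive.

The last sentence removes positivity from the transitivity theorem of Geiger and Heckerman. For importance scores, we obtain the following.

**Corollary 7.** If the features are binary and $Y$ has at most $q$ states, then
$$\varepsilon(X,Y)\le2q^c\,\mathrm{Imp}(X)^{1/(2n)}\le2q^c\,\mathrm{MCI}(X)^{1/(2n)}.$$

By Proposition 5(a), both bounds are optimal up to the factor $2q^c$. That is, a small importance certifies that a feature is nearly detached from the target, at the rate of a $2n$-th root and no faster.

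## 4 A Metric from Random Reweighting

A natural proof would join two dependent pairs $(U,W)$ and $(W,V)$ into a dependent pair $(U,V)$. Their witnessing contexts may disagree on every variable, and reconciling them one variable at a time loses a factor exponential in $n$ at each join. We avoid this loss by measuring all pairs under the same random reweighting.

From now on, $\kappa=q^{c_1}$, where $c_1$ is a sufficiently large absolute constant. In particular, $\kappa\ge(9q)^4$. We will take $c=603c_1$ and make no attempt to optimize it.

### 4.1 Interactions

Give each variable $W$ a *block* $t_W=(t_{W,1},\dots,t_{W,q})\in[1,2]^q$ of weights. We write $i\in W$ if $i$ indexes a coordinate of this block. Let
$$P(t)=\sum_{\mathbf v}\Pr(\mathbf v)\prod_{W\in\mathbf V}t_{W,w},\qquad F=\ln P,$$
where $w$ is the state of $W$ in $\mathbf v$. Dividing the terms of this sum by $P(t)$ gives a reweighted distribution $\Pr_t$.

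Subscripts $i,j,k,l$ on $P$ and $F$ denote partial derivatives. If $i=(U,u)$ and $j=(V,v)$ with $U\ne V$, then
$$t_iF_i=\Pr\nolimits_t(u),\qquad t_it_jF_{ij}=\Pr\nolimits_t(u,v)-\Pr\nolimits_t(u)\Pr\nolimits_t(v).\tag{2}$$
In particular, $|F_i|\le1$ and $|F_{ij}|\le1$.

For $\mathbf S\subseteq\mathbf V$, we obtain $P^{\mathbf S}$ and $F^{\mathbf S}$ by setting all weights outside $\mathbf S$ to 1. These are the corresponding functions for the marginal on $\mathbf S$, and $1\le P^{\mathbf S}\le2^{|\mathbf S|}$.

**Definition 8.** The *interaction* of distinct $U,V\in\mathbf S$ is the function
$$H^{\mathbf S}_{UV}(t)=\max_{i\in U,\,j\in V}|F^{\mathbf S}_{ij}(t)|.$$
We omit the superscript when $\mathbf S=\mathbf V$. For a continuous function $H\ge0$ of the weights, $\|H\|$ is its maximum. Its *geometric mean* is $G(H)=\exp(\mathbb E\ln H)$, where the weights are independent and uniform on $[1,2]$.

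The numerator of $F_{ij}=(PP_{ij}-P_iP_j)/P^2$ is, up to sign, a Rayleigh difference (Brändén 2007). Shpilka and Volkovich (2010) used its exact vanishing to detect factorizations of multilinear polynomials, which is the algebraic counterpart of the case $\rho=0$.

The geometric mean is a real analogue of the measure of Mahler (1962). Like that measure, it is multiplicative, comparable to the maximum, and Hölder continuous; see (Chern and Vaaler 2001) for the last property in one variable. We need these properties in the following form.

**Proposition 9.** Let $H=H^{\mathbf S}_{UV}$ and $|\mathbf S|\le m$.

(a) Fix all blocks except $t_W$, where $W\in\mathbf S$, and let $M=\max_{t_W}H$. For $i\in U$ and $j\in V$, all first and second derivatives of $F^{\mathbf S}_{ij}$ in the coordinates of $W$ are at most $\kappa M$ in absolute value. Moreover, $\ln M\le\ln\kappa+\mathbb E_{t_W}\ln H$.

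(b) We have $\|H\|\le\kappa^mG(H)$. If $\|H\|>0$, then $\mathbb E\,(\|H\|/H)^{1/4}\le\kappa^{m/4}$.

(c) If $0\le H'\le H+\tau$ for a constant $\tau\ge0$, then $G(H')^{1/4}\le G(H)^{1/4}+(\kappa^m\tau)^{1/4}$.

Relevance controls interactions, and interactions in turn control dependence.

**Proposition 10.** Let $|\mathbf S|\le m$.

(a) $\|H_{XY}\|\le\kappa^n\rho(X,Y)$.

(b) $D(U,V\mid\mathbf C)\le\kappa^m\|H^{\mathbf S}_{UV}\|^{1/2}$ for distinct $U,V\in\mathbf S$ and $\mathbf C\subseteq\mathbf S\setminus\{U,V\}$.

(c) If $(\mathbf A,\mathbf B)$ partitions $\mathbf S$, $\eta\ge0$, and $\|H^{\mathbf S}_{AB}\|\le\eta$ for all $A\in\mathbf A$ and $B\in\mathbf B$, then $D(\mathbf A,\mathbf B)\le\kappa^m\eta$.

### 4.2 The Triangle Inequality

**Definition 11.** The *distance* between distinct variables is $d(U,V)=\ln\big(\kappa^3/G(H_{UV})\big)\in(0,\infty]$. We set $d(U,U)=0$.

**Theorem 12.** In every distribution, $d(U,V)\le d(U,W)+d(W,V)$ for all variables $U,V,W$.

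That is, joining two dependent pairs costs only a factor $\kappa^3$, however many other variables there are. This is a quantitative form of weak transitivity (Pearl 1988). The distance resembles the information distances used for tree models (Choi et al. 2011), but it assumes no graphical structure.

## 5 From Distances to Cuts

Suppose that $d(X,Y)\ge nK$ for a finite $K\ge600\ln\kappa$. We place the variables on a line at the positions
$$f(W)=\min\{d(X,W),\,nK\}.$$
Then $f(X)=0$ and $f(Y)=nK$, and Theorem 12 gives
$$G(H_{UV})\le\kappa^3e^{-|f(U)-f(V)|}.\tag{3}$$

Some gap between consecutive positions has length at least $K$. Cutting there and applying Propositions 9(b) and 10(c) gives dependence at most $\kappa^{O(n)}e^{-K}$. We remove the factor $\kappa^{O(n)}$ in two steps.

### 5.1 Choosing the Cut

We first find a gap of at least average length around which the variables are sparse at every scale.

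**Proposition 13.** Let $0=g_0\le g_1\le\dots\le g_n=n$. There is a point $z\in[0,n]$ at distance at least $1/2$ from every $g_i$ such that, for all $r\ge1$, at most $9r$ indices $i$ satisfy $|g_i-z|\le r$.

Apply this to the positions $f(W)/K$ and multiply the resulting point by $K$. Calling the new point $z$, define
$$\mathbf A=\{W:f(W)<z\},\qquad\mathbf B=\{W:f(W)>z\}.$$
This is a cut, and $f(B)-f(A)\ge K$ for all $A\in\mathbf A$ and $B\in\mathbf B$. For integers $s\ge0$, let
$$r_s=2^sK,\qquad\mathbf N_s=\{W:|f(W)-z|\le r_s\}.$$
Then $|\mathbf N_s|\le9\cdot2^s$. We abbreviate the superscript $\mathbf N_s$ to $s$.

### 5.2 Removing Distant Variables

Inequality (3) refers to a reweighting of all variables. The next result transfers it to the marginals near the cut, with an additive error.

**Proposition 14.** For $s\ge1$ and distinct $U\in\mathbf N_{s-1}$ and $V\in\mathbf N_s$,
$$G(H^s_{UV})^{1/4}\le G(H_{UV})^{1/4}+e^{-r_s/16}.$$

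We can now handle each pair across the cut within the smallest neighborhood that contains it. The factors exponential in $|\mathbf N_s|$ are outweighed by the decay in $r_s$. For the at most 18 variables of $\mathbf N_1$, we use the linear bound in Proposition 10(c), which preserves the exact exponent.

**Theorem 15.** Every distribution satisfies $\varepsilon(X,Y)\le\kappa^{601}e^{-d(X,Y)/n}$.

Theorem 4 follows from this result and Proposition 10(a). We also find that a single random reweighting attains the optimal rate, with no search over contexts.

**Corollary 16.** Let $0<\beta<1$. With probability at least $1-\beta$ over uniform weights $t$,
$$\max_{x,y}\big|\Pr\nolimits_t(x,y)-\Pr\nolimits_t(x)\Pr\nolimits_t(y)\big|\ge\beta^4\big(\varepsilon(X,Y)/q^c\big)^n.$$
If $\varepsilon(X,Y)=0$, the left side is zero for every $t$.

## 6 Conclusion

We proved that relevance at most $\rho$ forces a cut with dependence $O(\rho^{1/n})$ in every discrete distribution with a bounded number of states per variable. A chain of noisy copies is therefore the worst case up to a constant factor. This determines how much a small Shapley or impurity importance certifies about the distribution of binary features. Remaining questions include the best constant for binary variables, conditions under which the exponent can be made independent of $n$, and analogous bounds for continuous variables.

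## Appendix A: Proofs

The proofs follow the order of the statements. Those for Sections 4 and 5 use no result from Section 3.

### Proof of Theorem 4

Write $\varepsilon=\varepsilon(X,Y)$ and $\rho=\rho(X,Y)$. Take a cut attaining $\varepsilon$, and let $\Pr'$ be the product of its two marginals. Every context is the intersection of an event on one side with an event on the other. The expression in Definition 2 therefore vanishes under $\Pr'$.

The probability of any event differs by at most $\varepsilon/2$ between $\Pr$ and $\Pr'$. Each of the two products in that expression thus changes by at most $\varepsilon$, and so $\rho\le2\varepsilon$.

For the second inequality, Proposition 10(a) gives
$$e^{-d(X,Y)}\le G(H_{XY})\le\|H_{XY}\|\le\kappa^n\rho.$$
Theorem 15 then yields $\varepsilon\le\kappa^{602}\rho^{1/n}$. ∎

### Proof of Proposition 5

(a) Label the two states $\pm1$. Let $X=V_0,V_1,\dots,V_n=Y$ be a Markov chain with $V_0$ uniform, in which each step keeps its sign with probability $(1+\theta)/2$.

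Every cut separates some pair $V_i,V_{i+1}$, and $D(V_i,V_{i+1})=\theta$. Marginalization does not increase $\ell_1$ distance, so $\varepsilon(X,Y)\ge\theta$.

Fixing any nonempty set of intermediate variables makes $X$ and $Y$ independent. With none fixed, $\Pr(x,y)=(1+\theta^nxy)/4$. Hence $\rho(X,Y)=\theta^n/4$. Also, $\mathrm{MCI}(X)=I(X;Y)$ is at most the $\chi^2$ divergence from the product distribution, which is $\theta^{2n}$.

(b) Let $X=Y$ be uniform on $q$ states. Then $\varepsilon(X,Y)=2(1-1/q)\ge1$ and $\rho(X,Y)\le1/q$. ∎

### Proof of Corollary 6

The product of the marginals across an optimal cut has zero relevance, so $\Delta\le\varepsilon(X,Y)$.

Conversely, let $\Pr'$ have zero relevance. By Theorem 4, it is a product across some cut $(\mathbf A,\mathbf B)$. Each of its two marginals is within $\|\Pr-\Pr'\|_1$ of the corresponding marginal of $\Pr$. Hence $D(\mathbf A,\mathbf B)\le3\|\Pr-\Pr'\|_1$.

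In a binary distribution, irrelevance means $\rho(X,Y)=0$, which by Theorem 4 is equivalent to $\varepsilon(X,Y)=0$. A cut with independent sides separates any third variable from $X$ or from $Y$. No variable is then relevant to both, which proves transitivity. ∎

### Proof of Corollary 7

We may assume $\rho(X,Y)>0$. An optimal context is an instantiation $\mathbf c$ of some set $\mathbf C$. Thus $\rho(X,Y)=\Pr(\mathbf c)^2|\gamma|$, where $\gamma=\Pr(x,y\mid\mathbf c)-\Pr(x\mid\mathbf c)\Pr(y\mid\mathbf c)$. By Pinsker's inequality,
$$I(X;Y\mid\mathbf C)\ge2\Pr(\mathbf c)\gamma^2\ge\rho(X,Y)^2.$$
The weight of $\mathbf C$ in $\mathrm{Imp}(X)$ is at least $1/(n2^{n-1})\ge4^{-n}$. So $\rho(X,Y)^{1/n}\le2\,\mathrm{Imp}(X)^{1/(2n)}$, and Theorem 4 applies. ∎

### Proof of Proposition 9

We use the inequality of Brudnyi and Ganzburg (1973). If $\Omega\subset\mathbb R^q$ is a convex body, $E\subseteq\Omega$ has positive volume, and $Q$ is a real polynomial of degree at most $k$, then
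$$\sup_\Omega|Q|\le\Big(\frac{4q\,\mathrm{vol}\,\Omega}{\mathrm{vol}\,E}\Big)^k\sup_E|Q|.$$
For a nonzero quadratic on $[1,2]^q$, it follows that the set where $|Q|\le\lambda\max|Q|$ has volume at most $4q\sqrt\lambda$.

(a) Fix all blocks except $t_W$, and let $\varphi=F^{\mathbf S}_{ij}$. Then $\varphi=Q/L^2$, where $Q$ has degree at most two and $L$ is a linear form with nonnegative coefficients. Rescale so that these coefficients sum to one. Then $1\le L\le2$ and $|Q|/4\le|\varphi|\le|Q|$.

In particular, $|Q|\le4M$. A first or second partial derivative involves at most two coordinates. By the equivalence of norms on bivariate quadratics, all such derivatives of $Q$ are at most an absolute constant times $M$. The same holds for $\varphi$, because $L\ge1$ and its coefficients lie in $[0,1]$. This proves the derivative bound.

Let $\mu=\max_{t_W}|\varphi|$ be positive. The set where $|\varphi|\le\lambda\mu$ lies inside the set where $|Q|\le4\lambda\max|Q|$, so its volume is at most $8q\sqrt\lambda$. Therefore
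$$\mathbb E_{t_W}(\mu/|\varphi|)^{1/4}\le1+\int_1^\infty8q\,y^{-2}\,dy\le9q\le\kappa^{1/4}.\tag{4}$$
If $M>0$, choose $i,j$ with $\mu=M$. Since $H\ge|\varphi|$, Jensen's inequality gives $\mathbb E_{t_W}\ln(M/H)\le\ln\kappa$. If $M=0$, both sides of the claimed inequality are $-\infty$.

(b) Assume $\|H\|>0$, and choose $i,j,t^*$ with $|F^{\mathbf S}_{ij}(t^*)|=\|H\|$. By (4), the average of $|F^{\mathbf S}_{ij}|^{-1/4}$ over one block is at most $\kappa^{1/4}$ times its value when that block is set as in $t^*$. This holds for all values of the other blocks, with infinite values allowed.

Applying it to each block of $\mathbf S$ in turn gives $\mathbb E\,H^{-1/4}\le\kappa^{m/4}\|H\|^{-1/4}$. Jensen's inequality gives $G(H)^{-1/4}\le\mathbb E\,H^{-1/4}$, and hence $\|H\|\le\kappa^mG(H)$.

(c) The claim is immediate if $H\equiv0$. Otherwise $H>0$ almost everywhere by (b), and
$$(H')^{1/4}\le H^{1/4}\big(1+(\tau/H)^{1/4}\big).$$
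The geometric mean is multiplicative and is at most the arithmetic mean. Hence
$$G(H')^{1/4}\le G(H)^{1/4}\big(1+\tau^{1/4}\,\mathbb E\,H^{-1/4}\big)\le G(H)^{1/4}+(\kappa^m\tau)^{1/4},$$
where the last step uses (b) and $G(H)\le\|H\|$. ∎

### Proof of Proposition 10

(a) Write $\rho=\rho(X,Y)$ and $P=\sum_{x,y}t_{X,x}t_{Y,y}T_{xy}$. Each $T_{xy}$ is linear in each of the other $n-1$ blocks.

When these blocks are indicator vectors of intervals, $T_{xy}=\Pr(x,y,R)$ for the corresponding context $R$. If $\Pr(R)>0$, this matrix is entrywise within $\rho/\Pr(R)$ of the rank-one matrix $\Pr(x,R)\Pr(y,R)/\Pr(R)$. Both matrices have entries in $[0,\Pr(R)]$. Thus every $2\times2$ minor of $T$ has absolute value at most $4\rho$. This also holds if $\Pr(R)=0$.

Each minor is a quadratic form in each block. Suppose a quadratic form $Q$ is bounded in absolute value by $\eta$ on indicators of intervals, and write $Q[a,b]$ for its value on the indicator of $\{a,\dots,b\}$. The coefficient of $t_a^2$ is $Q[a,a]$. For $a<b$, the coefficient of $t_at_b$ is
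$$Q[a,b]-Q[a+1,b]-Q[a,b-1]+Q[a+1,b-1],$$
where an empty interval contributes zero. So $|Q|\le16q^2\eta$ on $[1,2]^q$. Applying this one block at a time bounds every minor by $4\rho(16q^2)^{n-1}$ for all weights in $[1,2]$.

Finally, for $i=(X,x)$ and $j=(Y,y)$,
$$P^2F_{ij}=\sum_{x',y'}t_{X,x'}t_{Y,y'}\big(T_{xy}T_{x'y'}-T_{xy'}T_{x'y}\big).$$
Since $P\ge1$, we obtain $\|H_{XY}\|\le(16q^2)^n\rho\le\kappa^n\rho$.

For (b) and (c), we need an interpolation bound. If a polynomial $Q$ has degree at most two in each of at most $m$ blocks, then
$$\sum|\text{coefficients of }Q|\le(c_0q^2)^m\max|Q|,\tag{5}$$
where the maximum is over weights in $[1,2]$ and $c_0\ge1$ is absolute.

To see this for one block, expand $Q$ at the all-ones vector. There are $O(q^2)$ terms, each a Taylor coefficient times at most two factors $t_i-1$. Each Taylor coefficient is a finite difference of values on $\{1,3/2,2\}^q$ with bounded total weight. Thus $Q=\sum_pQ(p)\ell_p$, where $p$ ranges over this grid and the coefficients of the fixed polynomials $\ell_p$ have total absolute sum at most $c_0q^2$. Using this representation in every block gives (5).

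(b) For $i=(U,u)$ and $j=(V,v)$, the polynomial $P^{\mathbf S}P^{\mathbf S}_{ij}-P^{\mathbf S}_iP^{\mathbf S}_j$ is bounded by $4^m\|H^{\mathbf S}_{UV}\|$ for weights in $[1,2]$. By (5), it is bounded by $(4c_0q^2)^m\|H^{\mathbf S}_{UV}\|$ at every point with coordinates in $\{0,1\}$.

Set the blocks of $\mathbf C$ to the indicators of an instantiation $\mathbf c$ of positive probability, and set all other coordinates to 1. The polynomial then equals $\Pr(\mathbf c)^2\gamma$, where $\gamma=\Pr(u,v\mid\mathbf c)-\Pr(u\mid\mathbf c)\Pr(v\mid\mathbf c)$. Since $|\gamma|\le1$,
$$\Pr(\mathbf c)|\gamma|\le\big(\Pr(\mathbf c)^2|\gamma|\big)^{1/2}\le(4c_0q^2)^{m/2}\|H^{\mathbf S}_{UV}\|^{1/2}.$$
Summing over the at most $q^m$ choices of $u,v,\mathbf c$ proves the claim.

(c) We have $F^{\mathbf S}(\mathbf 1,\mathbf 1)=0$. Integrating the mixed derivatives along the segments from $\mathbf 1$ to $t_{\mathbf A}$ and from $\mathbf 1$ to $t_{\mathbf B}$ gives
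$$\big|F^{\mathbf S}(t_{\mathbf A},t_{\mathbf B})-F^{\mathbf S}(t_{\mathbf A},\mathbf 1)-F^{\mathbf S}(\mathbf 1,t_{\mathbf B})\big|\le(qm)^2\eta.$$
Both $P^{\mathbf S}$ and $P^{\mathbf A}P^{\mathbf B}$ lie in $[1,2^m]$. Therefore $|P^{\mathbf S}-P^{\mathbf A}P^{\mathbf B}|\le2^m(qm)^2\eta$. The coefficients of this difference are $\Pr(\mathbf a,\mathbf b)-\Pr(\mathbf a)\Pr(\mathbf b)$. By (5),
$$D(\mathbf A,\mathbf B)\le(2c_0q^2)^m(qm)^2\eta\le\kappa^m\eta.\qquad∎$$

### Proof of Theorem 12

We may assume that $U,V,W$ are distinct. Let $i\in U$, $j\in V$ and $k,l\in W$, where $k=l$ is allowed. Since $P$ is linear in the block of $W$, we have $P_{kl}=0$ and so $F_{kl}=-F_kF_l$. Differentiating in coordinates $i$ and $j$ gives
$$F_{ik}F_{jl}+F_{il}F_{jk}=-F_{ijkl}-F_kF_{ijl}-F_lF_{ijk}.$$

Let $M=\max_{t_W}H_{UV}$, viewed as a function of the other blocks. By (2) and Proposition 9(a), the right side is at most $3\kappa M$ in absolute value. Taking $k=l$ shows that $|F_{ik}F_{jk}|\le\frac32\kappa M$ for every $k\in W$.

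For general $k,l$, put $a=F_{ik}F_{jl}$ and $b=F_{il}F_{jk}$. Then
$$|a+b|\le3\kappa M,\qquad|ab|=|F_{ik}F_{jk}|\,|F_{il}F_{jl}|\le(\tfrac32\kappa M)^2.$$
The smaller of $|a|,|b|$ is at most $\frac32\kappa M$, so the larger is at most $\frac92\kappa M\le\kappa^2M$. Maximizing over $i,j,k,l$ gives the pointwise bound $H_{UW}H_{WV}\le\kappa^2M$.

Averaging the last inequality of Proposition 9(a) over the other blocks gives $G(M)\le\kappa\,G(H_{UV})$. Hence
$$G(H_{UW})\,G(H_{WV})\le\kappa^3\,G(H_{UV}).$$
This remains valid when a geometric mean is zero, since all logarithms involved are bounded above. Dividing by $\kappa^6$ and taking logarithms proves the theorem. ∎

### Proof of Proposition 13

We adapt the covering argument behind the Hardy–Littlewood maximal inequality. Let $\gamma_i=g_i-g_{i-1}$ be the $n$ gaps. Let $Z$ be the set of points of $[0,n]$ at distance at least $1/2$ from every $g_i$. This set is compact, and it is nonempty because some gap is at least 1. Since the gaps sum to $n$, its length is
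$$|Z|=\sum_i(\gamma_i-1)^+=\sum_i(1-\gamma_i)^+.\tag{6}$$

Suppose the claim fails. Then each $z\in Z$ is the center of a closed interval of some radius $r\ge1$ that contains more than $9r$ of the $g_i$, counted with multiplicity. By compactness, the interiors of finitely many of these intervals cover $Z$.

Select disjoint intervals greedily from this finite family, in decreasing order of radius. The selection is nonempty, and tripling its radii covers $Z$. Thus $|Z|\le6\sum r$, where the sum is over the selected intervals.

A selected interval with $h>9r$ points contains $h-1$ gaps of total length at most $2r$. These gaps contribute at least $h-1-2r>6r$ to the last sum in (6). Disjoint intervals contain different gaps, so $|Z|>6\sum r$. This is a contradiction. ∎

### Proof of Proposition 14

We use downward induction on $s$. For all large $s$ we have $\mathbf N_s=\mathbf V$, and the claim is trivial. Assume it holds for $s+1$. Fix distinct $U\in\mathbf N_{s-1}$ and $V\in\mathbf N_s$, and put $m=18\cdot2^s\ge|\mathbf N_{s+1}|$.

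Let $W\in\mathbf N_{s+1}\setminus\mathbf N_s$. Then $|f(U)-f(W)|\ge r_s-r_{s-1}=r_s/2$. By the induction hypothesis and (3),
$$G(H^{s+1}_{UW})\le\big(\kappa^{3/4}e^{-r_s/8}+e^{-r_s/8}\big)^4\le\kappa^4e^{-r_s/2}.$$
Proposition 9(b) gives $\|H^{s+1}_{UW}\|\le\kappa^{m+4}e^{-r_s/2}$.

Now let $i\in U$, $j\in V$ and $k\in W$. Partial derivatives commute, so Proposition 9(a), applied to the pair $U,W$ and the block of $V$, yields
$$|\partial_kF^{s+1}_{ij}|=|\partial_jF^{s+1}_{ik}|\le\kappa^{m+5}e^{-r_s/2}.$$
We obtain $F^s_{ij}$ from $F^{s+1}_{ij}$ by moving at most $qm\le\kappa^m$ such coordinates $k$ to 1. Each moves by at most 1. Therefore, pointwise,
$$H^s_{UV}\le H^{s+1}_{UV}+\tau,\qquad\tau=\kappa^{2m+5}e^{-r_s/2}.$$

Since $m\ge5$, we have $(\kappa^m\tau)^{1/4}\le\kappa^me^{-r_s/8}$. Proposition 9(c) and the induction hypothesis for the pair $U,V$ give
$$G(H^s_{UV})^{1/4}\le G(H_{UV})^{1/4}+(1+\kappa^m)e^{-r_s/8}.$$
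Finally, $1+\kappa^m\le\kappa^{36\cdot2^s}\le e^{r_s/16}$, because $K\ge600\ln\kappa$. ∎

### Proof of Theorem 15

It suffices to show that $\varepsilon(X,Y)\le\kappa^{601}e^{-K}$ for every finite $K$ with $nK\le d(X,Y)$. If $K<600\ln\kappa$, this follows from $\varepsilon(X,Y)\le2$. Otherwise, we use the cut $(\mathbf A,\mathbf B)$ and the neighborhoods of Section 5.1.

*Pairs across the cut.* Let $s\ge1$, $A\in\mathbf A\cap\mathbf N_s$ and $B\in\mathbf B\cap\mathbf N_s$. Put $\lambda=\min\{f(B)-f(A),\,r_s/2\}$. Proposition 14 at scale $s+1$ and (3) give
$$G(H^{s+1}_{AB})\le16\kappa^3e^{-\lambda}\le\kappa^4e^{-\lambda}.$$
The function $H^s_{AB}$ is a restriction of $H^{s+1}_{AB}$. By Proposition 9(b),
$$\|H^s_{AB}\|\le\kappa^{18\cdot2^s+4}e^{-\lambda}\le\kappa^{20\cdot2^s}e^{-\lambda}.\tag{7}$$

*Splitting the dependence.* Order each of $\mathbf A$ and $\mathbf B$ by increasing $|f(W)-z|$. The sets $\mathbf A_1=\mathbf A\cap\mathbf N_1$ and $\mathbf B_1=\mathbf B\cap\mathbf N_1$ are initial segments, possibly empty. Repeated use of (1) on both sides gives
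$$D(\mathbf A,\mathbf B)\le D(\mathbf A_1,\mathbf B_1)+\sum_{(A,B)\notin\mathbf A_1\times\mathbf B_1}D(A,B\mid\mathbf A_{<A}\cup\mathbf B_{<B}).\tag{8}$$
Here $(A,B)$ ranges over $\mathbf A\times\mathbf B$, and $\mathbf A_{<A}$ and $\mathbf B_{<B}$ are the sets of predecessors.

*The innermost term.* For $s=1$, every pair in (7) has $\lambda=K$. Since $|\mathbf N_1|\le18$, Proposition 10(c) gives
$$D(\mathbf A_1,\mathbf B_1)\le\kappa^{18}\kappa^{40}e^{-K}=\kappa^{58}e^{-K}.$$

*The remaining terms.* Assign each pair in the sum in (8) to the least $s\ge2$ with $A,B\in\mathbf N_s$. Its conditioning set lies in $\mathbf N_s$ as well. One of $A,B$ lies outside $\mathbf N_{s-1}$, and they are on opposite sides of $z$. Hence $\lambda=r_s/2$ in (7).

By Proposition 10(b), the term of this pair is at most $\kappa^{19\cdot2^s}e^{-r_s/4}$. At most $(9\cdot2^s)^2\le\kappa^{9\cdot2^s}$ pairs are assigned to $s$. Their total is therefore at most
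$$\kappa^{28\cdot2^s}e^{-2^sK/4}=\big(\kappa^{112}e^{-K}\big)^{2^{s-2}}.$$
Since $\kappa^{112}e^{-K}\le1/2$, the sum over $s\ge2$ is at most $2\kappa^{112}e^{-K}$. Substituting into (8) gives $D(\mathbf A,\mathbf B)\le\kappa^{113}e^{-K}$. ∎

### Proof of Corollary 16

Reweighting preserves independence across a cut, which settles the case $\varepsilon(X,Y)=0$. Otherwise, Theorem 15 gives
$$\|H_{XY}\|\ge e^{-d(X,Y)}\ge\big(\varepsilon(X,Y)/\kappa^{601}\big)^n.$$
By Proposition 9(b) and Markov's inequality, $H_{XY}(t)\ge\beta^4\kappa^{-(n+1)}\|H_{XY}\|$ with probability at least $1-\beta$. By (2), the maximum in the statement is at least $H_{XY}(t)$. The claim follows from $n+1\le2n$ and $q^c=\kappa^{603}$. ∎
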